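# Short Proofs of the Measurement Number Bounds in Phase-only Signal Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ng bounded the number of phases of linear or affine measurements needed to reconstruct a signal in $\mathbb C^d$. We give short, self-contained proofs of their bounds, several in a sharper form. For linear measurements and $d\ge2$, reconstructing every signal up to a positive scalar takes at least $3d-2$ phases, and almost every choice of $4d-4$ measurements succeeds. Their bounds were $2d$ and $4d-2$. Any full spark family of at least $2d-1$ linear measurements reconstructs a generic signal, whereas $2d-2$ reconstruct only a nowhere dense set. For affine measurements, the minimal number is exactly $3d$ for all signals and $2d$ for generic signals. The proofs use linear algebra and one application of Sard's theorem.

## 1 Introduction

Let $A\in\mathbb C^{m\times d}$ have rows $a_1,\dots,a_m$. Phase-only reconstruction, or magnitude retrieval, asks for a signal $x\in\mathbb C^d$ when only the phases of the numbers $a_jx$ are observed. Our subject is how large $m$ must be.

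For real signals and Fourier measurements, uniqueness conditions go back to Hayes, Lim and Oppenheim [8]. Wu et al. [15] and Kishore et al. [11] designed algorithms for complex signals and general matrices. Chen and Ng [4] then studied the measurement number in that setting.

Put $\operatorname{sign}(z)=z/|z|$ for $z\neq0$ and $\operatorname{sign}(0)=0$, acting entrywise on vectors. With $\mathbb R_+=(0,\infty)$ and $b\in\mathbb C^m$, the recoverable signals in the linear and affine problems form the sets

$$\mathbb W_A=\{x:\ \operatorname{sign}(Ay)=\operatorname{sign}(Ax)\Rightarrow y\in\mathbb R_+x\},$$

$$\mathbb W_{A,b}=\{x:\ \operatorname{sign}(Ay+b)=\operatorname{sign}(Ax+b)\Rightarrow y=x\}.$$

Let $m(d)$ and $m'(d)$ be the least $m$ for which these sets, respectively, can equal $\mathbb C^d$. The main result of [4] has three parts.

1. For $d\ge2$, $2d\le m(d)\le4d-2$, and almost every $A$ with $m\ge4d-2$ recovers all signals [4, Theorems 4, 5 and Remark 3].
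2. The threshold for recovering generic signals, or one specific nonzero signal, is $2d-1$ [4, Theorems 6, 7].
3. In the affine problem, $2d+1\le m'(d)\le3d$, and the threshold for generic or specific signals is $2d$ [4, Theorems 12–15].

We prove all three parts without using any result of [4]. The proofs there bring $A$ to a canonical form, parametrize the bad matrices case by case, handle vanishing measurements with Schur complements, and then repeat the development for affine measurements. Three observations replace this work.

- If $A$ fails to recover some signal, then a single real plane meets the kernel of every row nontrivially. Such planes are easy to count.
- When $x$ and $\bar x$ are treated as independent variables, one choice of them makes the relevant matrix block triangular.
- The affine problem is a linear problem with one more row and one more column.

The closest ideas come from phase retrieval. Bandeira, Cahill, Mixon and Nelson [2] characterized phase retrieval through the subspace used in Section 2, up to a factor $i$, and related it to the injectivity of phases taken modulo $\pi$; see also [13]. Through that link, the bound $4d-4$ can also be obtained from Bodmann and Hammen [3] or from Conca, Edidin, Hering and Vinzant [5]. Our proof of it is direct. Counting dimensions of an incidence set is the method of [1, 4, 5], and separating $x$ from $\bar x$ is a standard complexification. Forcing measurements to vanish in order to get a lower bound follows Finkelstein [6] and Gao, Sun, Wang and Xu [7], who found $3d-2$ and $3d$ in the corresponding magnitude problems.

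Section 2 gives the two tests for recoverability. Sections 3, 4 and 5 treat all signals, generic signals and a specific signal. Section 6 deduces the affine results, and Section 7 concludes.

### 1.1 Preliminaries

Write $[m]=\{1,\dots,m\}$, and let $A^S$ consist of the rows of $A$ indexed by $S\subset[m]$.

A subset of a complex linear or affine space is *generic* if it contains $\{f\ne0\}$ for some nonzero polynomial $f$ in the real coordinates, with complex coefficients. Equivalently, as in [4], it contains a nonempty real Zariski open set.

The matrix $A$ has *full spark* if $m\ge d$ and every $d$ of its rows are linearly independent. For $m\ge d$ this is a generic condition, since it says that the product of the $d\times d$ minors is nonzero.

We use Sard's theorem [12] in the following form: if a smooth map from a manifold to $\mathbb R^n$ has rank less than $n$ at every point, then its image has Lebesgue measure zero.

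## 2 Discriminant Matrix

Define the real linear subspace

$$N_A(x)=\{y\in\mathbb C^d:\ \operatorname{Im}(\overline{a_jx}\,a_jy)=0\ \text{ for all }j\in[m]\}.$$

The $j$-th condition says that $a_jx$ and $a_jy$ lie on a common real line through the origin. In particular, $x\in N_A(x)$.

If all nonzero signals are recoverable, then $A$ is injective, because a vector in its kernel has the same phases as $0$. In that case $0$ is recoverable too. So we may concentrate on $x\neq0$.

**Lemma 1.** *Let $x\ne0$.*

*(a) If $N_A(x)=\mathbb Rx$, then $x\in\mathbb W_A$.*

*(b) Suppose that $N_A(x)\ne\mathbb Rx$, which holds whenever $Ax$ has at most $2d-2$ nonzero entries. Then $x$ is a limit of signals outside $\mathbb W_A$. If, in addition, no nonzero row of $A$ vanishes at $x$, then $x\notin\mathbb W_A$.*

**Proof.** (a) We have $Ax\ne0$, since otherwise $N_A(x)=\mathbb C^d$. A signal $y$ with the same phases as $x$ lies in $N_A(x)$, so $y=tx$ with $t$ real. Comparing one nonzero measurement gives $t>0$.

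(b) Each nonzero entry of $Ax$ imposes one real linear equation on $y$, and the other entries impose none. At most $2d-2$ nonzero entries therefore leave $\dim_{\mathbb R}N_A(x)\ge2$.

Take $y\in N_A(x)\setminus\mathbb Rx$. As the real number $t$ varies, each $a_jx+t\,a_jy$ stays on a real line through the origin. Hence, for some $\varepsilon>0$, the vector $\operatorname{sign}(A(x+ty))$ is constant on $0<t<\varepsilon$. Under the additional hypothesis it is constant on $0\le t<\varepsilon$. No two of the signals $x+ty$ are positive multiples of each other, so none of those in the interval is recoverable. $\square$

For $u,v\in\mathbb C^d$, define the discriminant matrix

$$\mathbb D_A(u,v)=\big[\operatorname{diag}(\bar Av)\,A\quad\ \operatorname{diag}(Au)\,\bar A\big]\in\mathbb C^{m\times2d}.$$

Its $j$-th row is $[\,(\bar a_jv)\,a_j\quad(a_ju)\,\bar a_j\,]$.

**Lemma 2.** *If $\operatorname{rank}\mathbb D_A(x,\bar x)\ge2d-1$, then $x\in\mathbb W_A$.*

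**Proof.** The hypothesis forces $x\ne0$. The $j$-th row of $\mathbb D_A(x,\bar x)$ sends the column vector $(y,-\bar y)$ to $2i\operatorname{Im}(\overline{a_jx}\,a_jy)$. So $(y,-\bar y)$ is in the kernel for every $y\in N_A(x)$, including $y=x$.

The kernel has complex dimension at most one. Thus each such $y$ satisfies $y=cx$ and $\bar y=c\bar x$ for some $c\in\mathbb C$, and then $c$ is real. Apply Lemma 1(a). $\square$

## 3 Signal Recovery

Since $3d-2\ge2d$ for $d\ge2$, the next theorem contains part 1.

**Theorem 1.** *Let $d\ge2$. Then $3d-2\le m(d)\le4d-4$. Moreover, if $m\ge4d-4$, then $\mathbb W_A=\mathbb C^d$ for almost every $A\in\mathbb C^{m\times d}$.*

**Proof.** Let $m\le3d-3$, and choose $x\ne0$ annihilated by the first $\min(m,d-1)$ rows. Then $Ax$ has at most $2d-2$ nonzero entries, so $\mathbb W_A\ne\mathbb C^d$ by Lemma 1(b).

Now let $m\ge4d-4$, and suppose that $\mathbb W_A\ne\mathbb C^d$. By Lemma 1(a) there are $x\neq0$ and $y\in N_A(x)\setminus\mathbb Rx$. Each row $a_j$ maps the real plane $\mathbb Rx+\mathbb Ry$ into a real line, so it vanishes on some line in that plane. Hence $A$ is in the image of the projection $\pi:M\to\mathbb C^{m\times d}$, where

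$$M=\{(P,\ell_1,\dots,\ell_m,A):\ P\subset\mathbb C^d\text{ a real plane},\ \ell_j\subset P\text{ a real line},\ a_j\ell_j=0\}$$

and all planes and lines pass through the origin.

The plane $P$ ranges over the Grassmannian of planes in $\mathbb R^{2d}$, of dimension $4d-4$. Given $P$, each $\ell_j$ ranges over a circle. Given $\ell_j$, the row $a_j$ ranges over a vector space of real dimension $2d-2$. Thus $M$ is an iterated smooth fibre bundle, and

$$\dim M=(4d-4)+m+m(2d-2)\le2md.$$

The rows are complex linear, so the curve $s\mapsto(e^{is}P,e^{is}\ell_1,\dots,e^{is}\ell_m,A)$ stays in $M$. Its velocity is nonzero because $i\ell_1\ne\ell_1$, and $\pi$ is constant along it. Therefore $\pi$ has rank at most $\dim M-1<2md$ at every point. By Sard's theorem, its image has measure zero. $\square$

The two remarks below are not needed later.

**Remark 1.** The bound $m(d)\le4d-4$ also has a proof without Sard's theorem, using the two-line design behind [3], which rests on an idea of Jaming [10]. Regard signals as polynomials of degree less than $d$. Measure the coefficient of $z^{d-1}$ and the values at the $4d-5$ points $k$ and $ke^{i}$, for $k=0,\dots,2d-3$.

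Let $p\ne0$, $q\in N_A(p)$ and $\eta\in\{1,e^i\}$. The real polynomial $t\mapsto\operatorname{Im}(\overline{p(\eta t)}\,q(\eta t))$ has degree at most $2d-3$, by the first measurement. It has $2d-2$ roots, so it vanishes identically. Hence the Laurent series $q/p=\sum c_nz^n$ at $0$ is real on both $\mathbb R$ and $e^i\mathbb R$. This makes both $c_n$ and $c_ne^{in}$ real, so $c_n=0$ for $n\neq0$. Thus $q\in\mathbb Rp$, and Lemma 1(a) applies.

**Remark 2.** By Lemma 1, $\mathbb W_A=\mathbb C^d$ exactly when $N_A(x)=\mathbb Rx$ for all $x\ne0$. This is the criterion of [2] for phase retrieval, that is, for $|Au|=|Av|$ to imply $u=e^{i\theta}v$ with $\theta$ real. Indeed, write $u=x+iy$ and $v=x-iy$. Then

$$|a_ju|^2-|a_jv|^2=-4\operatorname{Im}(\overline{a_jx}\,a_jy),$$

while $u=e^{i\theta}v$ is equivalent to $x\sin(\theta/2)=y\cos(\theta/2)$.

So $m(d)$ equals the minimal measurement number of complex phase retrieval. For instance, $m(d)=4d-4$ when $d=2^k+1$ by [5], and $m(4)=11$ by [14] and the preprint [9].

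## 4 Generic Signal Recovery

The next theorem is [4, Theorem 6], with its generic set of matrices made explicit.

**Theorem 2.** *Let $A\in\mathbb C^{m\times d}$. If $m\le2d-2$, then $\mathbb W_A$ is nowhere dense. If $m\ge2d-1$ and $A$ has full spark, then $\mathbb W_A\cap\ker A^S$ is generic in $\ker A^S$ for every $S\subset[m]$. In particular, $\mathbb W_A$ is then generic in $\mathbb C^d$.*

The proof needs one lemma.

**Lemma 3.** *If $m\ge2d-1$ and $A$ has full spark, then some minor of order $2d-1$ of $\mathbb D_A(x,\bar x)$ is a nonzero polynomial in $\operatorname{Re}x$ and $\operatorname{Im}x$.*

**Proof.** Choose $u\ne0$ annihilated by $a_1,\dots,a_{d-1}$. By full spark, no other row annihilates $u$. Choose $v$ so that $\bar Av$ has no zero entry. The first $2d-1$ rows of $\mathbb D_A(u,v)$ then have the form

$$\begin{bmatrix}X&0\\ *&Y\end{bmatrix}.$$

The rows of $X$ are nonzero multiples of $a_1,\dots,a_{d-1}$, and those of $Y$ are nonzero multiples of $\bar a_d,\dots,\bar a_{2d-1}$. By full spark, this matrix has rank $(d-1)+d$.

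So some minor of order $2d-1$ of $\mathbb D_A(u,v)$ is a nonzero polynomial in $(u,v)$. It remains nonzero under the invertible linear change of variables $u=s+it$, $v=s-it$. Now put $s=\operatorname{Re}x$ and $t=\operatorname{Im}x$. $\square$

**Proof of Theorem 2.** If $m\le2d-2$, Lemma 1(b) places $\mathbb W_A$ in the union of $\{0\}$ and the kernels of the nonzero rows. This union is nowhere dense.

Let $m\ge2d-1$ and let $A$ have full spark. Lemmas 2 and 3 settle the case $S=\varnothing$. If $|S|\ge d$, then $\ker A^S=\{0\}\subset\mathbb W_A$.

Otherwise, put $k=d-|S|$ and let the $k$ columns of $B$ be a basis of $\ker A^S$. The matrix $A'=A^{[m]\setminus S}B$ has $m-|S|\ge2k-1$ rows. It has full spark: if $k$ of its rows annihilate $w$, then $d$ rows of $A$ annihilate $Bw$, so $w=0$. By the case $S=\varnothing$, the set $\mathbb W_{A'}$ is generic in $\mathbb C^k$.

Finally, any signal with the same phases as $Bw$ lies in $\ker A^S$. Hence $w\in\mathbb W_{A'}$ implies $Bw\in\mathbb W_A$. $\square$

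## 5 Specific Signal Recovery

**Theorem 3.** *Fix $x\in\mathbb C^d\setminus\{0\}$. The set $\{A\in\mathbb C^{m\times d}:x\in\mathbb W_A\}$ is nowhere dense if $m\le2d-2$, and generic if $m\ge2d-1$.*

**Proof.** If $m\le2d-2$, Lemma 1(b) places the set in the union of the hyperplanes $\{A:a_jx=0\}$.

Let $m\ge2d-1$. Lemma 3 provides $A_0$ and $x_0\ne0$ with $\operatorname{rank}\mathbb D_{A_0}(x_0,\bar x_0)\ge2d-1$. Choose an invertible $Q$ with $Qx=x_0$. Then

$$\mathbb D_{A_0Q}(x,\bar x)=\mathbb D_{A_0}(x_0,\bar x_0)\begin{bmatrix}Q&0\\0&\bar Q\end{bmatrix}$$

has the same rank. So some minor of order $2d-1$ of $\mathbb D_A(x,\bar x)$ is a nonzero polynomial in $\operatorname{Re}A$ and $\operatorname{Im}A$. Apply Lemma 2. $\square$

## 6 Affine Linear Measurement Phase

### 6.1 Reduction to the Linear Case

Homogenization appears in [4, Remark 6] and in [7]. Appending one more row makes it an exact reduction. Put

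$$\tilde A=\begin{bmatrix}A&b\\0&1\end{bmatrix}\in\mathbb C^{(m+1)\times(d+1)},\qquad\tilde x=\begin{bmatrix}x\\1\end{bmatrix}.$$

**Lemma 4.** *For any $c\in\mathbb C\setminus\{0\}$, we have $x\in\mathbb W_{A,b}$ if and only if $c\tilde x\in\mathbb W_{\tilde A}$.*

**Proof.** Because of the last row, a vector with the same phases as $c\tilde x$ has the form $\lambda c\tilde y$ with $\lambda>0$. A vector of this form has the same phases as $c\tilde x$ exactly when $\operatorname{sign}(Ay+b)=\operatorname{sign}(Ax+b)$. It lies in $\mathbb R_+c\tilde x$ exactly when $y=x$. $\square$

### 6.2 Signal Recovery

**Theorem 4.** *For every $d\ge1$, $m'(d)=3d$.*

**Proof.** Let $m\le3d-1$. If $\operatorname{rank}A<d$, then no signal is recoverable. Otherwise, choose $x$ so that $d$ entries of $Ax+b$ vanish. Then $\tilde A\tilde x$ has at most $m+1-d\le2(d+1)-2$ nonzero entries. By Lemma 1(b), vectors outside $\mathbb W_{\tilde A}$ approach $\tilde x$. One of them has a nonzero last entry, and Lemma 4 turns it into a signal outside $\mathbb W_{A,b}$.

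For the upper bound, use the design of [4]: measure $x_k-p$ for $k\in[d]$ and $p\in\{0,-1,-i\}$. Suppose that $y$ has the same phases as $x$ and that $y_k\ne x_k$. Then all three points $p$ lie on the line through $x_k$ and $y_k$. But these points are not collinear. $\square$

### 6.3 Generic Signal Recovery

For $m\ge d$, the maximal minors of $\tilde A$ are the minors of order $d+1$ of $[A\ b]$ and those of order $d$ of $A$. So $\tilde A$ has full spark for generic $[A\ b]$.

**Theorem 5.** *If $m\le2d-1$, then $\mathbb W_{A,b}$ is nowhere dense. If $m\ge2d$ and $\tilde A$ has full spark, then $\mathbb W_{A,b}\cap K$ is generic in $K$ for every nonempty set of the form $K=\{x:A^Sx+b^S=0\}$ with $S\subset[m]$. This includes $K=\mathbb C^d$.*

**Proof.** If $m\le2d-1$, then $m+1\le2(d+1)-2$. Lemmas 4 and 1(b) give

$$x\in\mathbb W_{A,b}\ \Longrightarrow\ a_jx+b_j=0\ \text{ for some }j\text{ with }(a_j,b_j)\ne0.\tag{1}$$

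So $\mathbb W_{A,b}$ lies in finitely many affine hyperplanes.

If $m\ge2d$, then $m+1\ge2(d+1)-1$. Theorem 2 gives a nonzero polynomial $f$ on $\ker\tilde A^S$ with $\{f\ne0\}\subset\mathbb W_{\tilde A}$. Since $K$ is nonempty, the vectors $c\tilde x$ with $c\ne0$ and $x\in K$ are dense in $\ker\tilde A^S$. Hence, for some $c\neq0$, the polynomial $x\mapsto f(c\tilde x)$ is nonzero on $K$. Apply Lemma 4. $\square$

### 6.4 Specific Signal Recovery

**Theorem 6.** *Fix $x\in\mathbb C^d$. The set $\{[A\ b]\in\mathbb C^{m\times(d+1)}:x\in\mathbb W_{A,b}\}$ is nowhere dense if $m\le2d-1$, and generic if $m\ge2d$.*

**Proof.** The first claim follows from (1).

For the second, Lemmas 2 and 4 reduce the claim to finding one $[A\ b]$ for which $\mathbb D_{\tilde A}(\tilde x,\bar{\tilde x})$ has rank at least $2d+1$. Indeed, some minor of that order is then a nonzero polynomial in the real coordinates of $[A\ b]$.

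As in [4], let the first $2d$ rows of $A$ be those of $I_d$ and $iI_d$. Choose $b$ so that every entry of $Ax+b$ equals $1$. Then

$$\mathbb D_{\tilde A}(\tilde x,\bar{\tilde x})=\begin{bmatrix}A&b&\bar A&\bar b\\0&1&0&1\end{bmatrix},$$

whose rank is at least $\operatorname{rank}[A\ \bar A]+1=2d+1$. $\square$

## 7 Conclusion

The measurement number theorems of Chen and Ng follow from one perturbation lemma, one count of real planes and one block triangular matrix. The same arguments narrow the linear range to $3d-2\le m(d)\le4d-4$ for $d\ge2$, give $m'(d)=3d$, and show that full spark suffices for generic recovery once $m\ge2d-1$. We have not determined $m(d)$ in every dimension. By Remark 2, that question is the minimal measurement problem of complex phase retrieval.

## References

[1] R. Balan, P. Casazza, and D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.*, 20(3):345–356, 2006.

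[2] A. S. Bandeira, J. Cahill, D. G. Mixon, and A. A. Nelson. Saving phase: Injectivity and stability for phase retrieval. *Appl. Comput. Harmon. Anal.*, 37(1):106–125, 2014.

[3] B. G. Bodmann and N. Hammen. Stable phase retrieval with low-redundancy frames. *Adv. Comput. Math.*, 41(2):317–331, 2015.

[4] J. Chen and M. K. Ng. On measurement number of phase-only signal reconstruction. Early version of arXiv:2109.04365, whose numbering is used here. Revised as: Signal reconstruction from phase-only measurements: Uniqueness condition, minimal measurement number and beyond. *SIAM J. Appl. Math.*, 83(4):1341–1365, 2023.

[5] A. Conca, D. Edidin, M. Hering, and C. Vinzant. An algebraic characterization of injectivity in phase retrieval. *Appl. Comput. Harmon. Anal.*, 38(2):346–356, 2015.

[6] J. Finkelstein. Pure-state informationally complete and "really" complete measurements. *Phys. Rev. A*, 70:052107, 2004.

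[7] B. Gao, Q. Sun, Y. Wang, and Z. Xu. Phase retrieval from the magnitudes of affine linear measurements. arXiv:1608.06117, 2016.

[8] M. Hayes, J. Lim, and A. Oppenheim. Signal reconstruction from phase or magnitude. *IEEE Trans. Acoust. Speech Signal Process.*, 28(6):672–680, 1980.

[9] M. Huang and J. Kim. Phase retrieval in $\mathbb C^4$ requires exactly eleven measurements. arXiv:2607.27719, 2026.

[10] P. Jaming. Uniqueness results for the phase retrieval problem of fractional Fourier transforms of variable order. arXiv:1009.3418, 2010.

[11] V. Kishore, S. Mukherjee, and C. S. Seelamantula. PhaseSense: Signal reconstruction from phase-only measurements via quadratic programming. In *Proc. SPCOM*, pages 1–5, 2020.

[12] J. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

[13] D. G. Mixon. Phase transitions in phase retrieval. arXiv:1403.1458, 2014.

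[14] C. Vinzant. A small frame and a certificate of its injectivity. In *Proc. SampTA*, pages 197–200, 2015.

[15] J. Wu, J. Liu, Y. Kong, X. Han, L. Senhadji, and H. Shu. Phase-only signal reconstruction by MagnitudeCut. arXiv:1603.00210, 2016.
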